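# Coil–stretch hysteresis of a polymer with fluctuating hydrodynamic interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A polymer stretched by a flow is one of the simplest dissipative systems that can be followed molecule by molecule. De Gennes predicted in 1974 that hydrodynamic interaction lets its coiled and stretched states coexist over a range of strain rates that widens with the length of the chain. Existing derivations reduce the chain to a dumbbell or average the interaction. Here, we prove the prediction for a chain of $N$ sufficiently extensible springs, keeping the full dependence of the mobility on the conformation. Both states survive longer than any power of $N$ at every strain rate from just above the inverse Rouse time, of order $N^{-2}$, up to $N^{-3/2}$ divided by a power of $\log N$. Near the lower end, both lifetimes are at least exponential in $N$. The main step does not need long springs. It also shows that equilibrium correlations decay on the time scale $N^{3/2}$, up to logarithms, which is Zimm's law without preaveraging. When the interaction is switched off, the steady state produces no entropy and the coexistence disappears.

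## 1 Introduction

Driven systems often remember how they were prepared. A long DNA molecule in elongational flow can stay coiled or stay stretched at the same strain rate, depending on its history [8]. De Gennes [4] had predicted this effect. A coil shields its monomers from the flow, while an extended chain exposes them, so a flow too weak to open the coil can still hold the chain open. Since the steady state is unique [6], the prediction concerns lifetimes: the two states should be separated by barriers that grow with the length of the chain.

Zhu, Soh, Pavliotis and Li [1] recently approached polymer stretching through an identifiable decomposition of the dynamics into an energy landscape, a reversible drift and an irreversible drift. From simulated trajectories they extracted barrier heights and entropy production rates (EPR) as functions of the strain rate. They point out that, away from equilibrium, the learned barriers need not give the transition rates. This leads to the question of which barriers the underlying chain has, and what creates them.

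Two cases must be distinguished. If hydrodynamic interaction is neglected, as in the simulations of [1], elongational flow acts as a potential force [2]. The landscape is then explicit, but the steady state is an equilibrium. If the interaction is retained, no formula for the landscape is known, and every bead is coupled to every other through a fluctuating, slowly decaying mobility. To our knowledge, neither the hysteresis nor the relaxation time $N^{3/2}$ on which it rests has been proved for such a chain (Table 1).

| Approach | Many beads | Hydrodynamic interaction | Hysteresis |
|---|---|---|---|
| Kramers potential [2] | ✓ | absent | none |
| Zimm model [3] | ✓ | averaged at equilibrium | none |
| Dumbbell models [4, 5] | ✗ | postulated drag law | predicted |
| Self-consistent averaging [7] | ✓ | averaged in the flow | numerical |
| Brownian dynamics [9] | ✓ | fluctuating | numerical |
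| This paper | ✓ | fluctuating | proved for long springs |

*Table 1. Treatments of a polymer in elongational flow.*

We prove both statements. The method applies the decomposition of [1] with a trial landscape in place of the unknown one. The resulting trial EPR, multiplied by a relaxation time, bounds how much of the trial barrier the irreversible drift can remove. The main difficulty is the relaxation time. Incompressibility could lock different parts of a coil together, and we exclude this by showing that the solvent percolates through the coil at every scale.

The results on the coil hold uniformly in the extensibility of the springs. The result on the stretched state requires their maximal length to grow polynomially with $N$. We do not prove it for springs of fixed length.

## 2 Results

### 2.1 Chain Model

The chain has beads $X_0,\dots,X_N\in\mathbb R^3$, with $N\ge3$, and bonds $Q_k=X_k-X_{k-1}$. We write $Q=DX$. The springs are finitely extensible (FENE), with maximal length $\Lambda\ge2$ in thermal units:
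$$U(Q)=-\frac{\Lambda^2}{2}\sum_{k=1}^N\log\Big(1-\frac{|Q_k|^2}{\Lambda^2}\Big).$$
The value $\Lambda=\infty$ stands for Hookean springs. The dynamics is
$$dX_i=\Big[AX_i-\sum_jM_{ij}\nabla_jU\Big]dt+\sqrt2\,(M^{1/2}d\mathbf B)_i,\qquad A=\dot\varepsilon\,\mathrm{diag}(1,-1,0),\tag{1}$$
with mobility
$$M_{ij}=\delta_{ij}I+a\,G(X_i-X_j),\qquad G=\varphi*O*\varphi,\qquad O(x)=\frac1{8\pi|x|}\Big(I+\frac{xx^\top}{|x|^2}\Big).$$
Here $\varphi$ is a fixed smooth radial probability density supported in the unit ball, and $a\in[0,1]$ is the strength of the interaction. The first term is a bare friction. The second is the response of a Stokes fluid, regularized at the scale of a bead, as in the coupling scheme of [11]. Since $G$ is divergence free, $\nabla\cdot M=0$.

Write $M_{ii}=m_0I$. The least eigenvalue of $DD^\top$ is $\lambda_1=4\sin^2\frac{\pi}{2(N+1)}$, with eigenvector $\psi_k=\sin\frac{\pi k}{N+1}$. The Rouse and Zimm times are
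$$\tau_R=\frac1{m_0\lambda_1}\asymp N^2,\qquad \tau_Z=\frac{N^{3/2}}a.$$
We measure the chain by its diameter $\max_{i,j}|X_i-X_j|$ and its extension $(X_N-X_0)\cdot e_1$. Positive constants $c,C$ depend only on $\varphi$ and on parameters declared fixed.

**Stationary Density.** The bonds form a Markov process. Without flow it is reversible for $\mu\propto e^{-U}dQ$, under which the chain is a random walk. With flow, let $X_c$ be the centre of mass and define the Kramers potential
$$V_{\rm Kr}=U-\frac1{2m_0}\sum_i(X_i-X_c)\cdot A(X_i-X_c).$$
It is the exact landscape when $a=0$. For $a>0$ it serves only as a trial landscape.

**Entropy Production.** For any trial landscape $V(Q)$, the generator acts on functions of $Q$ by
$$\mathcal Lf=e^V\nabla_X\cdot(e^{-V}M\nabla_Xf)+b\cdot\nabla_Xf,\qquad b=AX-M\nabla_X(U-V).\tag{2}$$
A common vector may be subtracted from all the $b_i$. We call
$$\dot s_V=b\cdot M^{-1}b$$
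the trial EPR. If $V$ is the true landscape, its minimum over that common vector is the local EPR of [1].

**Mathematical Characterization.** Our main theorem establishes coexistence between the two time scales.

**Theorem 1 (Hysteresis).** *Fix $a\in(0,1]$ and $\delta>0$. Let $N$ be large, let $N^2\log^3N\le\Lambda<\infty$, and suppose that*
$$\frac{1+\delta}{\tau_R}\le\dot\varepsilon\le\frac1{\tau_Z\log^{30}N}.$$
*Set $\Delta=c\max\{(\dot\varepsilon\tau_Z)^{-1/15},\,N(\dot\varepsilon\tau_R)^{-4}\}$, so that $\Delta\ge c\log^2N$. Each of the following holds with probability at least $1-e^{-\Delta}$.*

1. *The chain started from $\mu$ has diameter at most $C\sqrt{\Delta N}$ at all times $t\le e^\Delta$.*
2. *The chain started from the stretched law of Theorem 4 has extension at least $cN\Lambda$ at all times $t\le e^\Delta$.*

Since $\Delta\le cN$, the two sets of conformations are disjoint. The mixing time is therefore at least $e^\Delta$, which is $e^{cN}$ when $\dot\varepsilon\tau_R$ is fixed. The ratio between the two ends of the window is $\sqrt N$ up to logarithms, as de Gennes' argument predicts for an ideal chain.

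### 2.2 Free-Draining Case

The case $a=0$ shows that hydrodynamic interaction is responsible for Theorem 1.

**Proposition 1.** *Let $a=0$ and $\Lambda<\infty$.*

1. *At every strain rate the chain is reversible for $e^{-V_{\rm Kr}}dQ$, so its stationary EPR is zero.*
2. *Fix $\delta>0$. If $N$ is large, $\Lambda\ge N^2$ and $\dot\varepsilon\tau_R\ge1+\delta$, then from any initial state the diameter reaches at least $N$ within mean time $CN^2\log N$.*

The first statement is Kramers' observation [2]. It applies equally to the continuous-time bead–rod model of [1], and it passes to every function of the conformation. The positive EPR learned there from simulations is thus a property of the fitted Markov closure, which was trained on transient runs, rather than of the steady state of that chain.

### 2.3 Relaxation of the Coil

Zimm [3] obtained the time $\tau_Z$ after replacing $M$ by its equilibrium average. The next theorem removes this approximation.

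**Theorem 2 (Zimm's law).** *Let $\dot\varepsilon=0$, $N^{-1/2}\le a\le1$ and $2\le\Lambda\le\infty$. For every observable $\Phi$ with $|\Phi|\le1$, every $K\ge\log N$ and every $t\ge0$,*
$$\mathrm{Cov}_\mu\big(\Phi(Q(0)),\Phi(Q(t))\big)\le\exp\Big(-\frac{ct}{K^{29}\tau_Z}\Big)+e^{-K}.$$
*For some such observable, the covariance is at least $c\,e^{-Ct/\tau_Z}$ for all $t$.*

### 2.4 Barrier Heights

We define barriers dynamically, as logarithms of lifetimes. They then do not depend on a choice of coordinates. Theorem 1 combines the following two bounds.

**Theorem 3 (Coiled state).** *Let $0<a\le1$ and $2\le\Lambda\le\infty$. In (1), allow any measurable traceless matrix $A(t)$ with $|A(t)|\le\dot\varepsilon$. Set*
$$\Delta_{\rm coil}=c\max\big\{(\dot\varepsilon\tau_Z)^{-1/15},\ a^2N^{-7}\dot\varepsilon^{-4}\big\}.$$
*If $\log N\le K\le\Delta_{\rm coil}$, then with probability at least $1-e^{-K}$ the chain started from $\mu$ has diameter at most $C\sqrt{KN}$ at all times $t\le e^K$.*

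Because $A$ may depend on time, this also covers experiments in which the strain rate is ramped.

**Theorem 4 (Stretched state).** *Fix $\delta>0$. Let $N^{-1/2}\le a\le1$ and $\Lambda<\infty$, and suppose that*
$$1+\delta\le\dot\varepsilon\tau_R\le\sqrt N,\qquad \dot\varepsilon\Lambda\ge Ca\log^2N.$$
*Then there is an ellipsoid $\mathcal S$, centred at a straight critical point of $V_{\rm Kr}$, on which the extension is at least $cN\Lambda$. Start the chain from the law proportional to $e^{-V_{\rm Kr}}\mathbf 1_{\mathcal S}\,dQ$, and set*
$$\Delta_{\rm str}=c\,(\dot\varepsilon N\Lambda)^2/\log N.$$
*With probability at least $1-e^{-\Delta_{\rm str}}$, the chain stays in $\mathcal S$ up to time $e^{\Delta_{\rm str}}$.*

For $\dot\varepsilon\tau_R\le1$ the potential $V_{\rm Kr}$ is convex. The lower end of the window is therefore the point at which its stretched wells first appear.

## 3 Discussion

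We have derived Zimm's exponent and coil–stretch hysteresis from one stochastic equation, with no closure and no averaging of the mobility. The argument never computes the non-equilibrium landscape. It needs only a trial landscape for each phase, so it may be useful for other driven systems with an unknown steady state.

Several questions remain open. Our barriers are lower bounds, and the exponent $1/15$ comes from generous estimates; dumbbell heuristics suggest $2$. We have not shown that the coil becomes unstable above the rate $1/\tau_Z$. Excluded volume is not treated, and neither is a mobility with no bare friction. Most importantly, Theorem 4 uses long springs to keep every bond taut. For fixed $\Lambda$ the ends of a stretched chain are themselves small coils, and their stability needs a further argument.

# Methods

## A Comparison to Existing Work

**Dumbbells and Averaged Chains.** The mechanism and the predicted window are due to de Gennes [4]; see also Hinch [5]. In those models a drag that grows with extension is an assumption. Theorems 3 and 4 obtain its consequences from the Stokes equations. Variational bounds that avoid preaveraging are classical [10], and the lower bound in Theorem 2 is of this kind. The new part is the upper bound for all observables.

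**Free-Draining Models.** Entropy methods give convergence to the steady state for dumbbells with constant mobility [12]. The recent study [13] analyses a variational model built on the Kramers potential. Neither analysis involves a conformation-dependent mobility.

**Mathematical Tools.** Lemma 1 combines the relative entropy method [14] with capacity estimates from metastability theory [15]. The intersection bound in Lemma 2 is a standard moment computation [19]. The percolation bound adapts Ráth's tree argument [17], which builds on [16]. Lemma 3 is a quantitative form of the pressure estimate on John domains [18], proved by Boman's chaining method.

## B Theoretical Results

### B.1 Preliminaries

Let $\mathsf M=DMD^\top$ be the mobility of the bonds, and let $\lambda(Q)$ be its least eigenvalue. For a reference measure $\pi$, put
$$\mathcal E(f)=\int\nabla_Xf\cdot M\nabla_Xf\,d\pi=\int\nabla_Qf\cdot\mathsf M\nabla_Qf\,d\pi.$$
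Given forces $g_i$ on the beads, let $(u,p)$ be the decaying solution of
$$-\Delta u+\nabla p=F:=\sum_ig_i\,\varphi(\cdot-X_i),\qquad\nabla\cdot u=0.\tag{3}$$
Then $p\in L^2(\mathbb R^3)$ and
$$g\cdot Mg=|g|^2+a\|\nabla u\|_2^2.\tag{4}$$
In particular $M\ge I$ and $\lambda(Q)\ge\lambda_1$. Also $|G(x)|\le C/(1+|x|)$, and $\nabla G$ is bounded.

The density $e^{-U}$ vanishes at least quadratically where some $|Q_k|=\Lambda$. A cutoff at distance $\eta$ from this boundary therefore has energy $O(\eta)$. So the boundary has zero capacity, and it is not reached from an absolutely continuous initial law.

We use three standard facts. Write $\|x\|_H^2=x\cdot Hx$.

- **(F1)** Let $\pi\propto e^{-V}$ on a convex open set, with $\nabla^2V\ge H>0$ for a constant matrix $H$. Then $\mathrm{Var}_\pi f$ and $\frac12\mathrm{Ent}_\pi f^2$ are at most $\int\nabla f\cdot H^{-1}\nabla f\,d\pi$. Functions that are $1$-Lipschitz for $\|\cdot\|_H$ are sub-Gaussian with variance parameter $1$ [20]. This applies to $\mu$ with $H=I$.
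- **(F2)** On any ball $B\subset\mathbb R^3$, $\|p-p_B\|_{L^2(B)}\le C\|\nabla p\|_{H^{-1}(B)}$. Here $p_B$ is the mean, $H^1_0(B)$ carries the gradient norm, and $C$ is absolute [21].
- **(F3)** Let $H=\nabla^2U(\bar Q)$ and $\rho=\sqrt2\,\|Q-\bar Q\|_H/\Lambda<1$. Then all $|Q_k|<\Lambda$ and $\nabla^2U(Q)\ge(1-\rho)^2H$. This is the self-concordance of the logarithmic barrier $2U/\Lambda^2$ [22, Theorem 2.1.1].

### B.2 Lifetimes from a Trial Landscape

For a bounded open set $\mathcal G$ of conformations, let $H_0^1(\mathcal G,\pi)$ be the closure of $C_c^\infty(\mathcal G)$ under the norm $(\mathcal E(f)+\int f^2d\pi)^{1/2}$.

**Lemma 1.** *Let $\pi$ be a probability measure with smooth density proportional to $e^{-V}$ on $\mathcal G$. Suppose that $\dot s_V\le\Sigma$ on $\mathcal G$ at all times, and that*
$$\mathrm{Ent}_\pi f^2\le\tau\,\mathcal E(f)\qquad\text{for all }f\in H_0^1(\mathcal G,\pi).$$
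*Then, for every $\chi\in H_0^1(\mathcal G,\pi)$ with $0\le\chi\le1$,*
$$\mathbb P_\pi(\text{exit from }\mathcal G\text{ by time }t)\le\pi(\chi<1)+2e^{\tau\Sigma/2}\sqrt{t(1+\Sigma t)\,\mathcal E(\chi)}.$$

*Proof.* Let $f_t$ be the density, relative to $\pi$, of the process killed on leaving $\mathcal G$. By (2), it is the variational solution of
$$\frac d{dt}\int wf_t\,d\pi=-\mathcal E(w,f_t)+\int f_t\,b\cdot\nabla_Xw\,d\pi,\qquad w\in H_0^1(\mathcal G,\pi).\tag{5}$$
Put $y=\int f_t^2d\pi$. The energy identity and Cauchy–Schwarz give
$$y'\le-2\mathcal E(f_t)+2\sqrt{\Sigma y\,\mathcal E(f_t)}\le-\mathcal E(f_t)+\Sigma y.$$
Since $\int f_t\,d\pi\le1$, Jensen's inequality gives $\mathrm{Ent}_\pi f_t^2\ge y\log y$. Hence $y'\le y(\Sigma-\tau^{-1}\log y)$. As $y(0)\le1$, it follows that
$$y\le e^{\tau\Sigma},\qquad\int_0^t\mathcal E(f_s)\,ds\le(1+\Sigma t)e^{\tau\Sigma}.$$
Now take $w=\chi$ in (5). The right side is bounded in absolute value by $\sqrt{\mathcal E(\chi)}\,\big(\sqrt{\mathcal E(f_t)}+\sqrt{\Sigma y}\big)$. Integrate in time and apply Cauchy–Schwarz. The claim follows because the survival probability is at least $\int\chi f_t\,d\pi$, while $\int\chi f_0\,d\pi\ge1-\pi(\chi<1)$. ∎

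### B.3 Geometry of the Coil

Set $X_0=0$. For $1\le k\le N$, let $d_k^-(x)$ and $d_k^+(x)$ be the distances from $x$ to $\{X_i:i<k\}$ and to $\{X_i:i\ge k\}$. Below, $r$ ranges over $1,2,4,\dots$

**Lemma 2.** *Let $\log N\le K\le N$, and put $R=C\sqrt{KN}$ and $J=CK^4$. With $\mu$-probability at least $1-e^{-K}$, all of the following hold.*

- **(G1)** *The diameter is at most $R$.*
- **(G2)** *Every unit ball contains at most $CK$ beads.*
- **(G3)** *For all $k$ and $r$, the set $\{x\in B(X_k,3R):d_k^-(x)\le r,\ d_k^+(x)\le r\}$ has volume at most $CK^2r^2R$.*
- **(G4)** *For every $r$ and every horizontal plane $\Pi$ at integer height, each connected component of $\Pi\cap\bigcup_i\bar B(X_i,r)$ has diameter at most $Jr$.*

*Proof.* Extend the chain to an infinite random walk. Its steps are rotationally invariant, so every Newtonian potential of a positive measure, evaluated along the walk, is a supermartingale. In particular,
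$$\mathbb P_x\big(\text{the walk visits }\bar B(y,r)\big)\le r/|x-y|.\tag{6}$$
Given (G1), statements (G3) and (G4) are automatic for $r>R$. The union bounds below thus involve at most $N^C\le e^{CK}$ events, and they are absorbed by enlarging the constants.

*(G1).* The steps are sub-Gaussian by (F1), so Doob's inequality applies. This part holds for every $K\ge1$.

*(G2).* The step density is bounded below on the unit ball, uniformly in $\Lambda$. From any point of $\bar B(y,2)$, the walk therefore leaves $B(y,4)$ within a bounded number of steps with probability at least $c$. By (6), it then never returns to $\bar B(y,2)$ with probability at least $1/2$. So the number of $j\ge i$ with $|X_j-X_i|\le2$ has an exponential tail. Take a union bound over $i$.

*(G3).* Seen from $X_k$, the two parts of the chain are independent walks. By (6) and the strong Markov property, one such walk visits all the balls $\bar B(x_1,r),\dots,\bar B(x_m,r)$ with probability at most
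$$\sum_{\sigma}\prod_{l=1}^m\frac{2r}{|x_{\sigma(l)}-x_{\sigma(l-1)}|}.$$
The sum is over permutations, and $x_{\sigma(0)}=0$. Square this bound, apply Cauchy–Schwarz to the sum, and integrate each $x_l$ over $B(0,3R)$. The $m$-th moment of the volume is then at most $(m!)^2(Cr^2R)^m$. Apply Markov's inequality with $m=\lceil CK\rceil$.

*(G4).* Fix $\Pi$ and $r$. Let $\ell_j=10^jLr$, where $L\ge10$ is a constant chosen below. Suppose a component $\mathcal C$ has diameter greater than $4\ell_n$. For $j\le n$, call a point of the grid $\ell_j\mathbb Z^2\subset\Pi$ *near* if it lies within $\ell_j$ of $\mathcal C$.

By connectedness, $\mathcal C$ meets the circles of radii $\ell_j$ and $2\ell_j$ about each near point of level $j$. If $j\ge1$, that point therefore has two near points of level $j-1$ within distance $2.1\,\ell_j$, at least $0.8\,\ell_j$ apart. Iterating from a near point of level $n$ gives a binary tree with $2^n$ leaves. For a given root there are at most $C_0^{2^n-1}$ trees with these distance constraints, where $C_0$ is absolute.

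Descendants of a point of level $j$ lie within $\frac73\ell_j$ of it. Two leaves whose last common ancestor has level $j$ are thus at least $\ell_j/3$ apart. Attach to each leaf a *ring*: the closed $r$-neighbourhood in $\mathbb R^3$ of the circle of radius $\ell_0$ about it in $\Pi$. Every ring contains a bead, and the rings of two such leaves are at least $\ell_j/10$ apart.

The potential $\int|x-y|^{-1}\nu(dy)$ of the uniform probability measure $\nu$ on the circle is at least $c\log L/\ell_0$ on its ring. From distance $\ell_j/10$, the walk therefore visits the ring with probability at most $C10^{-j}/\log L$. From any one ring, it visits some other ring with probability at most
$$\sum_{j\ge1}2^{j-1}\frac{C\,10^{-j}}{\log L}\le\frac C{\log L}.$$
By the strong Markov property, it visits all rings of a given tree with probability at most $(C/\log L)^{2^n-1}$.

Choose $L$ so that $C_0C/\log L\le e^{-1}$. The total probability for a given root is then at most $e^{-(2^n-1)}$. Take $2^n$ comparable to a large multiple of $K$, and sum over roots, planes and radii. Since $10^n\le(2^n)^4$, we have $4\ell_n\le Jr$. ∎

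### B.4 Mobility of the Coil

Identity (4) does not contain the pressure. A closed shell of beads could carry large normal forces while hardly moving the fluid. Property (G4) rules this out.

**Lemma 3.** *If (G2) and (G4) hold, then for all forces $g$,*
$$\|p\|_2^2\le CJ^6\big(\|\nabla u\|_2^2+K|g|^2\big).$$

*Proof.* Let $d(x)=1+\min_i|x-X_i|$.

*Step 1: escape paths.* We show that every $x$ is joined to infinity by a path whose points $y$ satisfy
$$|y-x|\le CJ\,d(y).\tag{7}$$
Let $\Pi$ be a nearest horizontal plane at integer height. Let $\Omega_r$ be the unbounded component of $\Pi\setminus\bigcup_i\bar B(X_i,r)$. Its complement in $\Pi$ consists of finitely many disjoint compact sets, each a connected union of discs with its holes filled. By (G4), each has diameter at most $Jr$. So there is a point $y_r\in\Omega_r$ within $CJr$ of $x$.

Both $y_r$ and $y_{2r}$ lie in $\Omega_r$. Join them by a segment, making a close detour around each of the compact sets that it meets. This path stays in $\Omega_r$, where $d>r$, and within $CJr$ of $x$. Concatenating the segment from $x$ to $y_1$ with these paths proves (7).

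*Step 2: local oscillation.* Choose a maximal disjoint family of balls $B(x_\alpha,d(x_\alpha)/100)$. Since $d$ is $1$-Lipschitz, the balls $B_\alpha=B(x_\alpha,d(x_\alpha)/20)$ cover $\mathbb R^3$, and their dilates $10B_\alpha$ have bounded overlap. Let $o_\alpha$ be the root-mean-square deviation of $p$ from its mean on $10B_\alpha$.

A dilate $10B_\alpha$ that meets the support of $F$ has radius at most $2$. Hence (3), (F2) and (G2) give
$$\sum_\alpha|B_\alpha|\,o_\alpha^2\le C\big(\|\nabla u\|_2^2+\|F\|_2^2\big)\le C\big(\|\nabla u\|_2^2+K|g|^2\big).\tag{8}$$
If $B_\alpha$ meets $B_\beta$, their radii are comparable and $B_\beta\subset10B_\alpha$. Thus $|p_{B_\alpha}-p_{B_\beta}|\le Co_\alpha$.

*Step 3: chaining.* Let $x\in B_\alpha$. Among the balls meeting its escape path, choose an infinite sequence of distinct balls, starting with $B_\alpha$, in which consecutive balls intersect. The means of $p$ tend to zero along this sequence because $p\in L^2$. By (7), each ball $B_\beta$ in it satisfies $x\in CJB_\beta$. Therefore
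$$|p(x)|\le|p(x)-p_{B_\alpha}|+C\sum_\beta o_\beta\mathbf 1_{CJB_\beta}(x).$$
If $w\ge0$ has Hardy–Littlewood maximal function $w^*$, then $\int_{CJB_\beta}w\le CJ^3\int_{B_\beta}w^*$. Duality and the $L^2$ maximal inequality give
$$\Big\|\sum_\beta o_\beta\mathbf 1_{CJB_\beta}\Big\|_2\le CJ^3\Big\|\sum_\beta o_\beta\mathbf 1_{B_\beta}\Big\|_2.$$
Bounded overlap and (8) complete the proof. ∎

We can now bound the mobility of a typical conformation in all directions at once.

**Proposition 2.** *Let $0<a\le1$ and $K\ge\log N$. With $\mu$-probability at least $1-e^{-K}$, the diameter is at most $C\sqrt{KN}$ and $1/\lambda(Q)\le CK^{29}\tau_Z$.*

*Proof.* For $K>N$, use $\lambda(Q)\ge\lambda_1$ and the proof of (G1). Otherwise assume (G1)–(G4). Take any $T\in(\mathbb R^3)^N$ and set $g=D^\top T$. Then
$$T_k=\sum_{i\ge k}g_i,\qquad T\cdot\mathsf MT=g\cdot Mg.$$

Fix $k$ and write $d_k=1+d_k^-+d_k^+$. Choose a Lipschitz function $\beta:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. Choose a cutoff $\eta$ that equals $1$ on $B(X_k,2R)$, vanishes outside $B(X_k,3R)$, and has gradient at most $C/R$. Set $\vartheta=\eta\,\beta(d_k^-/d_k)$. Splitting according to the dyadic size of $d_k$ and using (G3), we obtain
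$$\|\nabla\vartheta\|_2^2\le CR+C\int_{B(X_k,3R)}d_k^{-2}\,dx\le CK^2R\log R\le CK^3R.$$

We have $(\varphi*\vartheta)(X_i)=\mathbf 1_{i\ge k}$ unless $X_i$ lies within distance $5$ of the other part of the chain. By (G2), and (G3) with $r=8$, there are at most $CK^3R$ such exceptional beads. Testing (3) against $\vartheta$ gives
$$\Big|\sum_ig_i\,(\varphi*\vartheta)(X_i)\Big|\le\|\nabla\vartheta\|_2\big(\|\nabla u\|_2+\|p\|_2\big).$$
Apply Cauchy–Schwarz to the exceptional beads, and then use Lemma 3 and (4):
$$|T_k|^2\le CK^3R\big(|g|^2+\|\nabla u\|_2^2+\|p\|_2^2\big)\le\frac{CK^4J^6R}{a}\,T\cdot\mathsf MT.$$
Summing over $k$ gives $|T|^2\le CK^{29}\tau_Z\,T\cdot\mathsf MT$. ∎

### B.5 Relaxation and Lifetime of the Coil

Here $\pi=\mu$ and $V=U$. Given $K\ge\log N$, let $K'=C_1K$, where $C_1$ is a large constant. With the constants of Proposition 2, set
$$R=C\sqrt{K'N},\qquad\tau_*=\min\{CK'^{29}\tau_Z,\ \lambda_1^{-1}\},\qquad\Theta=\max\Big\{\frac{\text{diameter}}R,\ \frac1{\tau_*\lambda(Q)}\Big\}.$$
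Let $\mathcal G=\{\Theta<2\}$ and $\chi=\min\{1,(2-\Theta)_+\}$. Then $\chi\in H_0^1(\mathcal G,\mu)$. The norm of $\mathsf M$ and the Lipschitz constant of $\chi$ are bounded by a fixed power of $N$, independently of $C_1$. Proposition 2 therefore gives
$$\mu(\chi<1)\le e^{-K'},\qquad\mathcal E(\chi)\le N^Ce^{-K'}.\tag{9}$$
On $\mathcal G$ we have $\mathsf M\ge(2\tau_*)^{-1}I$. By (F1), every $f\in H_0^1(\mathcal G,\mu)$ satisfies
$$\mathrm{Var}_\mu f\le2\tau_*\mathcal E(f),\qquad\mathrm{Ent}_\mu f^2\le4\tau_*\mathcal E(f).\tag{10}$$

*Proof of Theorem 2.* Let $|f|\le1$. Apply (10) to $\chi f$ and use (9). For large $C_1$,
$$\mathrm{Var}_\mu f\le2\,\mathrm{Var}_\mu(\chi f)+2\mu(\chi<1)\le8\tau_*\mathcal E(f)+e^{-K}.$$
Let $P_t$ be the semigroup without flow. By reversibility, the covariance in the theorem equals $y(t)=\mathrm{Var}_\mu(P_{t/2}\Phi)$. Hence
$$y'=-\mathcal E(P_{t/2}\Phi)\le-\frac{y-e^{-K}}{8\tau_*},$$
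which gives the upper bound.

For the lower bound, take $\Phi=\tanh Y$, where
$$Y=|\psi|^{-1}\sum_k\psi_k\,Q_k\cdot e_1.\tag{11}$$
The variable $Y$ is symmetric, with $\mathbb EY^2\ge c$ and $\mathbb EY^4\le C$. So $\mathrm{Var}_\mu\Phi\ge c$. A sum of $n$ steps has density at most $Cn^{-3/2}$, which gives $\mathbb E|G(X_i-X_j)|\le C(1+|i-j|)^{-1/2}$. Since $|\nabla_iY|\le CN^{-3/2}$ for every bead,
$$\mathcal E(\Phi)\le\lambda_1+CaN^{-3}\sum_{i,j}(1+|i-j|)^{-1/2}\le C/\tau_Z.$$
Jensen's inequality for the spectral measure gives $y(t)\ge y(0)\exp(-t\,\mathcal E(\Phi)/y(0))$. ∎

*Proof of Theorem 3.* In (2), take $b_i=A(X_i-X_0)$, and place $X_0$ at the origin. Let $\eta$ be a smooth cutoff at scale $R$ that equals $1$ on $B(0,3R)$, and set
$$w=\tfrac13\,\mathrm{curl}\big(\eta\,(Ax)\times x\big).$$
Since $A$ is traceless, $w=Ax$ on $B(0,3R)$. Moreover $\nabla\cdot w=0$ and $\|\nabla w\|_2^2\le C\dot\varepsilon^2R^3$. For a conformation in $\mathcal G$ and any forces $g$, equations (3) and (4) give
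$$g\cdot b=\int F\cdot w=\int\nabla u:\nabla w\le\|\nabla w\|_2\,(g\cdot Mg/a)^{1/2}.$$
Taking $g=M^{-1}b$ yields the shielding estimate
$$\dot s_U\le C\dot\varepsilon^2R^3/a=:\Sigma.$$

Apply Lemma 1 with $\tau=4\tau_*$. We have
$$\tau\Sigma\le C\min\big\{K'^{31}(\dot\varepsilon\tau_Z)^2,\ K'^{3/2}\dot\varepsilon^2N^{7/2}/a\big\}.$$
This is at most $K'/2$ when $K\le\Delta_{\rm coil}$, provided that the constant in $\Delta_{\rm coil}$ is small in terms of $C_1$. Since $\tau\ge1$, also $\Sigma\le K'$. By (9), the probability of leaving $\mathcal G$ by time $e^K$ is at most
$$e^{-K'}+N^C\sqrt{K'}\,e^{K-K'/4}.$$
For large $C_1$ this is at most $e^{-K}$. On $\mathcal G$ the diameter is less than $2R$. ∎

### B.6 Lifetime of the Stretched State

*Proof of Theorem 4.* Write
$$\kappa=\dot\varepsilon\tau_R,\qquad v=\kappa\Lambda/N\asymp\dot\varepsilon N\Lambda,\qquad\hat k=\min\{k,N+1-k\}.$$
Let $S=\kappa\lambda_1(DD^\top)^{-1}$, viewed as an $N\times N$ matrix. Its entries are
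$$S_{kl}=\kappa\lambda_1\,\frac{\min(k,l)\,(N+1-\max(k,l))}{N+1}>0.$$
If $q^{(1)}$ and $q^{(2)}$ collect the first and second components of the bonds, then
$$V_{\rm Kr}=U-\tfrac12\,q^{(1)}\cdot Sq^{(1)}+\tfrac12\,q^{(2)}\cdot Sq^{(2)}.$$

*Step 1: a straight critical point.* Let $h:[0,\infty)\to[0,1)$ be the inverse of $q\mapsto q/(1-q^2)$. It is increasing and concave, and $h(x)\ge x/(1+x)$. The conformation $\bar Q_k=\Lambda h(\xi_k)e_1$ is critical for $V_{\rm Kr}$ exactly when $\xi=Sh(\xi)$.

Put $\xi_*=\sqrt{\kappa(\kappa-1)}$, so that $\kappa h(\xi_*)=\xi_*$. Concavity and $S\psi=\kappa\psi$ give $Sh(\xi_*\psi)\ge\xi_*\psi$. Iterating the bounded increasing map $\xi\mapsto Sh(\xi)$ from $\xi_*\psi$ produces a solution with
$$c\kappa\hat k/N\le\xi_k\le C\kappa.$$
Consequently $\sum_k|\bar Q_k|\ge cN\Lambda$. Since $\kappa\le\sqrt N$, we also have
$$|\bar Q_k|\ge cv\min\{\hat k,\sqrt N\}.\tag{12}$$

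*Step 2: convexity.* Let $s_k=\xi_k/h(\xi_k)\in[1,1+\xi_k]$. The matrix $H=\nabla^2U(\bar Q)$ is diagonal, with entries $s_k+2\xi_k^2$ along $e_1$ and $s_k$ in the other two directions. Thus $I\le H\le CN\,I$.

The positive vector $h(\xi)$ satisfies $Sh(\xi)=\mathrm{diag}(s)h(\xi)$, so Schur's test gives $S\le\mathrm{diag}(s)$. Bounding a positive matrix by its trace also gives
$$S\le\Big(\sum_kS_{kk}\,\xi_k^{-2}\Big)\mathrm{diag}(\xi^2)\le C\log N\,\mathrm{diag}(\xi^2).$$
Together these imply $S\le(1-2\gamma)\,\mathrm{diag}(s+2\xi^2)$, with $\gamma=c/\log N$.

Define $\mathcal S=\{\|Q-\bar Q\|_H<\varrho\}$ with $\varrho=c_1v$, where $c_1$ is small. Since $\varrho/\Lambda\le c_1/\sqrt N$, (F3) gives $\nabla^2U\ge(1-\gamma)H$ on $\mathcal S$. Hence $\nabla^2V_{\rm Kr}\ge\gamma H$ there.

Let $\pi\propto e^{-V_{\rm Kr}}\mathbf 1_{\mathcal S}\,dQ$. By (F1) and $\mathsf M\ge\lambda_1I$, the entropy hypothesis of Lemma 1 holds with
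$$\tau=2/(\gamma\lambda_1)\le CN^2\log N.$$

*Step 3: the trial EPR.* On $\mathcal S$ we have $|Q_k-\bar Q_k|\le\varrho\le|\bar Q_k|/2$. This gives the claimed extension. For a bead $i$, let $\omega_i=\min\{i+1,N+1-i,\sqrt N\}$. The lower bound in (12) is concave in $k$, so summing the first components of the bonds between two beads gives
$$|X_i-X_j|\ge cv\,\omega_i\,|i-j|.$$
In (2), with $V=V_{\rm Kr}$, we may take
$$b_i=-\frac a{m_0}\sum_{j\ne i}G(X_i-X_j)\,A(X_j-X_c).$$
Since $|A(X_j-X_c)|\le Cv$, we obtain $|b_i|\le Ca\log N/\omega_i$. As $\sum_i\omega_i^{-2}\le C$ and $M\ge I$, the trial EPR is at most $\Sigma=Ca^2\log^2N$.

*Step 4: the barrier.* Put $E=\gamma\varrho^2\asymp v^2/\log N$. Since $\tau\Sigma\le Ca^2N^2\log^3N$ and $a^2N\ge1$, a large constant in the hypothesis on $\dot\varepsilon\Lambda$ ensures that
$$E\ge64\,\tau\Sigma,\qquad E\ge C_2N,$$
with $C_2$ as large as we wish.

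Integration by parts gives $\int(Q-\bar Q)\cdot\nabla V_{\rm Kr}\,d\pi\le3N$, because $Q-\bar Q$ points outward on $\partial\mathcal S$. By convexity, $\int\|Q-\bar Q\|_H^2\,d\pi\le3N/\gamma$. The concentration bound in (F1) then yields
$$\pi\big(\|Q-\bar Q\|_H>\varrho/2\big)\le e^{-E/32}.$$
Take $\chi=\min\{1,(2-2\|Q-\bar Q\|_H/\varrho)_+\}$. Then $\mathcal E(\chi)\le CN^2e^{-E/32}$. By Lemma 1, the probability of leaving $\mathcal S$ by a time $t\ge1$ is at most
$$e^{-E/32}+N^C\,t\,e^{-E/128}.$$
The theorem follows with $\Delta_{\rm str}=E/1000$. ∎

### B.7 Hysteresis and the Free-Draining Case

*Proof of Theorem 1.* As $a$ is fixed and $\tau_R\asymp N^2$, a small constant in $\Delta$ ensures $\Delta\le\Delta_{\rm coil}$. For large $N$ we also have $\Delta\ge\log N$. Part 1 is Theorem 3 with $K=\Delta$.

For part 2, we have $\dot\varepsilon\tau_R\le\tau_R/\tau_Z\le\sqrt N$ and $\dot\varepsilon\Lambda\ge c\log^3N$. So Theorem 4 applies for large $N$, and it gives $\Delta_{\rm str}\ge cN^2\ge\Delta$. ∎

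*Proof of Proposition 1.* With $M=I$ and $V=V_{\rm Kr}$, the drift $b$ in (2) is a common translation of all beads. The generator is therefore symmetric for $e^{-V_{\rm Kr}}dQ$, which proves part 1.

For part 2, let $\kappa=\dot\varepsilon\tau_R$ and let $Y$ be the mode (11). For a standard one-dimensional Brownian motion $W$,
$$dY=\lambda_1\big[(\kappa-1)Y-z\big]dt+\sqrt{2\lambda_1}\,dW,$$
where $z$ is the contribution of the non-Hookean part of the spring forces. While the diameter is below $N$, we have $|Y|\le N^{3/2}$ and $|z|\le2N^{7/2}/\Lambda^2\le2N^{-1/2}$. For large $N$ it follows that
$$\mathcal L\log(8/\delta+Y^2)=\frac{\lambda_1}{8/\delta+Y^2}\Big[2(\kappa-1)Y^2-2zY+2-\frac{4Y^2}{8/\delta+Y^2}\Big]\ge\lambda_1\frac{\delta Y^2+1}{8/\delta+Y^2}\ge\frac{\delta\lambda_1}8.$$
The logarithm varies by at most $C\log N$ on this region. Dynkin's formula bounds the mean exit time by $CN^2\log N$. ∎
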